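\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\RN}{\mathrm{RN}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\tO}{\widetilde\Omega}

\title{Correctly Rounded Integer Powers for All Exponents,\\
Using a Table of Exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the correct rounding of $x^n$ in a binary format of precision
$p\ge24$ whose exponents are bounded by $p^4$. For each integer $k$ with
$1\le k\le p$, we show that repeated squaring with $O(kp)$ bits is correctly
rounded for all $x$ and all integers $n$ such that $x^n$ is in range, apart
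from at most $2^{p/k}p^{O(1)}$ pairs $(x,n)$ in total. A table covering these
exceptions can be computed deterministically in time
$2^{p/k+O(\sqrt p\log^2p)}$, with no heuristic assumption. In particular, a
table of polynomial size and $O(p^2/\log p)$ bits give correct rounding for all
exponents. The constants are large, so the gain is asymptotic in~$p$.
\end{abstract}

\section{Introduction}

Our subject is the evaluation of $x^n$, for a floating-point number $x$ and an
integer $n$, with the same result as if the exact power had been rounded once.
Throughout, the radix is $2$, the precision is $p\ge24$, and the positive
machine numbers lie in $[2^{-M},2^M]$, where $M$ is an integer with
$2\le M\le p^4$. This includes the IEEE-754 binary interchange formats from
single precision upwards; for double precision one can take $M=1075$. Times are
counted in bit operations, and implied constants are absolute.

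Signs and the cases $x=0$, $x=1$, $n=0$ cause no difficulty. We therefore call
$(x,n)$ \emph{admissible} if $x\ne1$ is a positive precision-$p$ number, $n$ is
a nonzero integer, and $2^{-M}\le x^n\le2^M$. Since $|\ln x|\ge2^{-p}$, such a
pair satisfies
\begin{equation}\label{nbound}
|n|\le M2^p\ln2<2^{2p}.
\end{equation}

Let $\cS=[1,2)\cap2^{-p}\Z$. A \emph{breakpoint} is a number $2^eb$ with
$e\in\Z$ and $b\in\cS$. Rounding to nearest and the three directed roundings
are constant between consecutive breakpoints. The logarithms of distinct
breakpoints differ by at least $2^{-p-1}$. An admissible pair is
\emph{$W$-hard} if some breakpoint $y$ satisfies
\begin{equation}\label{hard}
0<|n\ln x-\ln y|\le2^{-W}.
\end{equation}
We only use $W>p+1$, in which case $y$ also lies in $[2^{-M},2^M]$.

Kornerup, Lef\`evre and Muller~\cite{KLM} proved that their repeated-squaring
algorithm LogPower, run on pairs of double-extended numbers, gives $x^n$
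correctly rounded to nearest in double precision for $3\le n\le145$. With
Lauter and Louvet they later reached $n\le733$~\cite{KLLLM}. These proofs rest
on a separate search for the hardest case of each exponent. Without a search,
one can use $O(|n|p)$ bits (see~\cite{BM} for bounds of this type), or
$O(p^2\log|2n|)$ bits by the theory of linear forms in logarithms~\cite{Mat}.
The latter bound has order $p^3$ for the largest admissible exponents.

For one fixed function, the lattice methods of Stehl\'e, Lef\`evre and
Zimmermann~\cite{SLZ,Ste} and of Brisebarre and Hanrot~\cite{BH} trade search
time against working precision. For entire transcendental functions of finite
order, \cite{BH} reaches polynomial time at $O(p^2/\log p)$ bits. These methods
are heuristic, as is the two-variable version in~\cite{SteT}. Moreover, any
search that fixes one of $x$ and $n$ must be run at least about $2^{p/2-1}$
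times, because all pairs $(1+j2^{1-p},n)$ with $1\le j,n\le2^{p/2-1}$ are
admissible.

We treat all exponents together. Theorem~\ref{main} states that, for
$1\le k\le p$, repeated squaring with $2^{21}kp$ bits and one table of
$2^{p/k}p^{O(1)}$ entries rounds every admissible pair correctly. The table is
built in time $2^{p/k+O(\sqrt p\log^2p)}$. The theorem does not enlarge the
range of $n$ certified for the double-extended implementation of~\cite{KLM}.

The closest precedent for our count is Habegger's work on rational points near
definable sets~\cite{Hab}, which builds on the method of Bombieri and
Pila~\cite{BP}. His Theorem~2 leaves out the points near algebraic curves
contained in the set, and all our points are near such a curve, $y=x^n$. His
Theorem~6 confines these points to the vicinity of few semialgebraic pieces,
but gives no explicit accuracy, polylogarithmic count or algorithm.

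Three known results will be used.

\begin{theorem}[Laurent~\cite{Lau}, Corollary~2, rational case]\label{laurent}
Let $\alpha_1,\alpha_2>1$ be multiplicatively independent rationals with
numerators at most $A_1,A_2$, where $\ln A_i\ge1$. For positive integers
$b_1,b_2$, put $b'=b_1/\ln A_2+b_2/\ln A_1$. Then
\[
\ln|b_2\ln\alpha_2-b_1\ln\alpha_1|\ge
-17.9\,\max\{30,\ln b'+0.38\}^2\ln A_1\ln A_2 .
\]
\end{theorem}

\begin{theorem}[Schnorr~\cite{Sch}]\label{schnorr}
Given a basis of an integer lattice of rank $L$ and an integer $\kappa\ge2$, one
can find deterministically a nonzero vector at most $\kappa^{O(L/\kappa)}$ times
as long as a shortest one. The time is $\kappa^{O(\kappa)}$ times a polynomial
in the input size.
\end{theorem}

\begin{theorem}[Collins; see~\cite{BPR}, Chapter~11]\label{collins}
Given $O(1)$ polynomials in $\Z[U,X,Y]$ with degrees and coefficient lengths
$O(B)$, one can compute in time $B^{O(1)}$ a cylindrical decomposition of
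$\mathbb R^3$ into $B^{O(1)}$ cells on which each of them has constant sign.
\end{theorem}

Finally, let $r\ne1$ be a positive rational whose numerator and denominator, in
lowest terms, have odd parts at most $H$. One of the two is odd, so the smaller
is at most $H$, and
\begin{equation}\label{liou}
|\ln r|\ge1/(H+1).
\end{equation}

\section{The two algorithms}

The first algorithm evaluates the power. It is LogPower with $w$-bit numbers in
place of pairs, preceded by the usual device of looking up exceptional inputs
in a table $\cT$. Here $\RN_w$ rounds to nearest on $w$ bits, without overflow
or underflow, and $\circ$ is the target rounding.

\begin{algorithm}[TablePower$(x,n)$]
\[
\begin{array}{l}
\textbf{if }(x,n)\in\cT\textbf{ then return }\text{the stored result};\\
i:=|n|;\quad h:=1;\quad v:=x;\\
\textbf{while }i>1\textbf{ do}\\
\qquad\textbf{if }i\text{ is odd}\textbf{ then }h:=\RN_w(hv);\\
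\qquad v:=\RN_w(v^2);\quad i:=\lfloor i/2\rfloor;\\
h:=\RN_w(hv);\\
\textbf{if }n<0\textbf{ then }h:=\RN_w(1/h);\\
\textbf{return }\circ(h);
\end{array}
\]
\end{algorithm}

The second algorithm serves to build $\cT$. It works with $u=1/n$, because a
very short interval in $u$ contains many large exponents. Its parameters are
integers $m,\mu,\lambda,d$ with
\begin{equation}\label{param}
1\le m\le p,\qquad 1\le\mu\le\lambda\le4p,\qquad
2^{14}\frac{p\lambda}{m\mu}\le d\le2^{p-2}.
\end{equation}
We put $B=dp$ and $\delta=2^{-100B}$. A \emph{box} consists of:
\begin{itemize}
\item integers $e,f$, a multiple $u_0$ of $2^{-\mu}/M$ and a multiple $t_0$ of
$2^{-m}$, with $|e|\le M$, $|u_0|\le1$, $|u_0e-f|\le3$ and $0\le t_0\le1$;
\item a set $\cU$ of nonzero rationals in $[-1,1]$, with denominators at most
$2^\lambda$, all within $2^{-\mu}/M$ of $u_0$. Its cardinality and its $i$-th
smallest element must be computable in time $p^{O(1)}$.
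\end{itemize}
Write $\Lambda(u,a,b)=\ln(2^fa)-u\ln(2^eb)$. A \emph{hard point} of the box is
a triple $(u,a,b)\in\cU\times\cS\times\cS$ such that
\[
|\ln b-t_0|\le2^{-m-1},\qquad 0<|\Lambda(u,a,b)|\le\delta .
\]

\begin{algorithm}[Search(box)]\mbox{}
\begin{enumerate}
\item Find a polynomial in $(u,a,b)$ that vanishes, with many derivatives along
a suitable direction, at every hard point (Section~\ref{s-aux}).
\item From two Wronskians, obtain a short list of values of $u$ and an
algebraic curve containing the hard points with any other $u$
(Sections~\ref{s-wr} and~\ref{s-curve}).
\item Cut the curve into arcs. Add to the list the $u$-coordinates of the
cutting points and at most two values per arc, found by bisection
(Section~\ref{s-arcs}).
\item For each listed $u$, return the possible pairs $(a,b)$
(Theorem~\ref{fixed}).
\end{enumerate}
\end{algorithm}

We will show that its running time is bounded by a quantity of the form
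\[
\tau=2^{O(\rho\log^2\rho)}B^{O(1)},\qquad\text{where }\rho=\max\{2,d^2/\lambda\}.
\]

\section{Error analysis}

\subsection{Error of algorithm TablePower}

\begin{theorem}\label{error}
Let $(x,n)\notin\cT$ be admissible and not $W$-hard. If $w\ge W+2p+1$, then
TablePower returns $\circ(x^n)$.
\end{theorem}

\begin{proof}
Suppose first that $x^n$ is a breakpoint. If $n>0$, every $x^j$ with
$1\le j\le n$ fits in $p+1$ bits. If $n<0$, then $x$ is a power of $2$. In both
cases every $w$-bit operation is exact.

Otherwise we use the induction of~\cite{KLM}. Each rounding changes the
logarithm by at most $2^{1-w}$, and multiplication by the initial $1$ is exact.
The approximation to $x^j$ thus has logarithmic error at most $(j-1)2^{1-w}$.
Counting the possible division, \eqref{nbound} gives
$|\ln h-n\ln x|\le|n|2^{1-w}<2^{-W}$. Hence the closed interval between $h$ and
$x^n$ contains no breakpoint.
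\end{proof}

\subsection{Exact comparison with a breakpoint}

Let $x,y$ be positive rationals whose numerators and denominators are at most
$2^{h_1}$ and $2^{h_2}$ respectively, with $h_1,h_2\ge2$. If $n\ne0$ and
$x^n\ne y$, then
\begin{equation}\label{sep}
-\log_2|n\ln x-\ln y|\le12.5\,h_1h_2
\max\Bigl\{30,\;0.38+\ln\Bigl(1+\frac{|n|}{h_2\ln2}\Bigr)\Bigr\}^2 .
\end{equation}
When $x,y$ are multiplicatively independent and $n\ln x$, $\ln y$ have the same
sign, this is Theorem~\ref{laurent} for $x^{\pm1}$ and $y^{\pm1}$. In the other
cases $|n\ln x-\ln y|\ge|\ln r|$ for a rational $r\ne1$ of which $x$ or $y$ is
an integer power, and $|\ln r|\ge2^{-\max(h_1,h_2)}$.

In particular, when $h_1$, $h_2$ and $\log|n|$ are $p^{O(1)}$, the sign of
$x^n-y$, zero included, can be found in time $p^{O(1)}$ by evaluating
logarithms.

\section{Analysis of algorithm Search}

We fix a box. For a polynomial $P$, let $\|P\|$ be the sum of the absolute
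values of its coefficients. Define
\[
D=UX\frac{\partial}{\partial X}+Y\frac{\partial}{\partial Y}.
\]
This operator does not increase the degrees in $X$ and $Y$, and raises the
degree in $U$ by at most one. If the degrees in $X$ and $Y$ are below $d$, then
$\|DP\|\le2d\|P\|$.

\subsection{The auxiliary polynomial}\label{s-aux}

The construction uses an approximate Thue--Siegel lemma, as in~\cite{Hab},
where this use is credited to Wilkie. Making derivatives vanish as well is an
idea from Gelfond's method.

\begin{theorem}\label{aux}
In time $\tau$ one can find a nonzero $P\in\Z[U,X,Y]$ with
$\deg_UP\le B/\lambda$, $\deg_XP<d$, $\deg_YP<d$ and $\|P\|\le2^{3B}$, such
that every hard point satisfies
\begin{equation}\label{vanish}
D^jP(u,a,b)=0\qquad(0\le j<2d).
\end{equation}
If \eqref{vanish} is only required for one given $u\in\cU$, then $P$ can be
found in $\Z[X,Y]$.
\end{theorem}

\begin{proof}
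Put $u=u_0+\alpha/M$, $t=t_0+\beta$ and
\[
\varphi(\alpha,\beta)=\bigl(u,\;2^{ue-f}\exp(ut),\;\exp t\bigr),
\]
so that $\partial_\beta(P\circ\varphi)=(DP)\circ\varphi$. For complex
$\alpha,\beta$ of modulus at most $1$ we have $|u|\le3/2$, $|t|\le2$ and
$|ue-f|\le4$. The coordinates of $\varphi$ are then bounded by $2$, $2^9$ and
$2^3$. There are $L=(\lfloor B/\lambda\rfloor+1)d^2\le2^{B-3}$ allowed
monomials. By Cauchy's inequality, each of them, composed with $\varphi$, has
real Taylor coefficients bounded by $2^{B+12d}\le2^{2B}$.

Let $I=\lceil22B/\mu\rceil$ and $J=\lceil22B/m\rceil$. By \eqref{param},
\[
L\ge\frac{B^2d}{p\lambda}\ge\frac{2^{14}B^2}{m\mu}
\ge\frac{24\cdot23^2B^2}{m\mu}\ge24IJ .
\]
Form an $IJ\times L$ integer matrix $A$ with one column per monomial. Its
entries are within $1$ of $2^{20B}$ times the coefficients of
$\alpha^i\beta^j$, for $i<I$ and $j<J$. This takes time $B^{O(1)}$.

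For $c\in\{0,\dots,2^B\}^L$, each entry of $Ac$ has absolute value at most
$L2^{23B+1}$, so it takes at most $2^{24B}$ values. There are more than
$2^{BL}\ge2^{24BIJ}$ vectors $c$, so two of them have the same image. The
lattice $\{(c,Ac):c\in\Z^L\}$ therefore has a nonzero vector of length at most
$2^B\sqrt L$. As $L\le2\rho B$, Theorem~\ref{schnorr} with a suitable
$\kappa=O(\rho\log\rho)$ loses a factor of at most $2^B$. It finds, in time
$\tau$, a nonzero $(c,Ac)$ of length at most $2^{2B}\sqrt L$.

Let $P$ have coefficient vector $c$. Both $\|P\|$ and the entries of $Ac$ are
bounded by $2^{3B}$. All Taylor coefficients of $F=P\circ\varphi$ are thus
bounded by $2^{5B}$, and those with $i<I$, $j<J$ by $2^{1-17B}$. For
$|\alpha|\le2^{-\mu}$ and $|\beta|\le2^{-m}$ this gives
\[
|F(\alpha,\beta)|\le4\cdot2^{1-17B}+4\cdot2^{5B}(2^{-\mu I}+2^{-mJ})\le2^{-16B}.
\]

Now take a hard point, with $\alpha=M(u-u_0)$ and $\beta=\ln b-t_0$. Then
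$\varphi(\alpha,\beta)=(u,a^*,b)$, where $a^*=a\exp(-\Lambda)$ is within
$4\delta$ of $a$. For $j<2d$, Cauchy's inequality on a circle of radius
$2^{-m-1}$ yields
\[
|D^jP(u,a^*,b)|\le j!\,2^{(m+1)j}2^{-16B}\le(4d\,2^m)^{2d}2^{-16B}\le2^{-12B}.
\]
Between $a$ and $a^*$, the derivative of $D^jP$ in $X$ is bounded by
$d\,6^d(2d)^{2d}2^{3B}\le2^{6B}$. Hence $|D^jP(u,a,b)|<2^{-11B}$. This number is
rational with denominator at most
$2^{\lambda(B/\lambda+2d)}2^{2dp}\le2^{11B}$, so it is zero.

For one given $u$, fix $\alpha=M(u-u_0)$, use only the monomials $X^rY^s$, and
expand in $\beta$ alone. The matrix has $J$ rows and
$d^2\ge2^{14}B/m\ge24J$ columns, and the same argument applies.
\end{proof}

\subsection{Two Wronskians}\label{s-wr}

The lattice searches cited above assume that two auxiliary polynomials are
coprime. We avoid this assumption by using Wronskians, in the manner of Thue,
Siegel and Dyson.

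Write $P=\sum_sP_s(U,X)Y^s$, keeping only the $\sigma\le d$ nonzero terms. Let
$\Omega(U,X)$ be the determinant of the $\sigma\times\sigma$ matrix
\[
\bigl((UX\partial_X+s)^iP_s\bigr)_{0\le i<\sigma,\;s}.
\]
Row $i$ lists the coefficients of $D^iP$ as a polynomial in $Y$. Define
$\tO(U,Y)$ in the same way from the coefficients of the $D^iP$ as polynomials
in~$X$.

\begin{theorem}\label{wronsk}
The polynomial $\Omega$ is nonzero, and
\[
\deg_X\Omega<d^2,\qquad\deg_U\Omega\le d(B/\lambda+d),\qquad\|\Omega\|\le2^{4Bd}.
\]
At a hard point satisfying \eqref{vanish}, $(X-a)^d$ divides $\Omega(u,X)$. The
same holds for $\tO$, with $Y$ and $b$ in place of $X$ and $a$.
\end{theorem}

\begin{proof}
Let $c_s(U)X^{r_s}$ be the leading term of $P_s$ in $X$. By Vandermonde's
formula, the coefficient of $X^{\sum r_s}$ in $\Omega$ is
\begin{equation}\label{vdm}
\prod_sc_s(U)\prod_{s<s'}\bigl(U(r_{s'}-r_s)+s'-s\bigr),
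\end{equation}
which is not zero. The degree bounds follow row by row, and
$\|\Omega\|\le\prod_{i<\sigma}\|D^iP\|\le((2d)^d2^{3B})^d\le2^{4Bd}$.

Along the curve $t\mapsto(u,a\exp(ut),b\exp t)$, the operator $D$ is
differentiation in $t$. By \eqref{vanish}, each $D^iP$ with $i<\sigma$ vanishes
on it to order at least $d$ at $t=0$. Cramer's rule writes $Y^s\Omega$ as a
combination of these polynomials with polynomial coefficients. Thus
$\Omega(u,a\exp(ut))$ vanishes to order at least $d$, and the claim follows
since $au\ne0$.

For $\tO$ the operators are $Y\partial_Y+Ur$. Its leading coefficient is again
a product of leading coefficients and of differences of distinct polynomials
$Ur+s$. The rest of the proof is unchanged.
\end{proof}

This already settles the case of a single exponent.

\begin{theorem}\label{fixed}
Given $u\in\cU$, one can list in time $\tau$ fewer than $d^2$ pairs
$(a,b)\in\cS^2$ that include all those for which $(u,a,b)$ is a hard point.
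\end{theorem}

\begin{proof}
Let $q$ be the denominator of $u$. If $q<d$, apply \eqref{liou} to the rational
number $\exp(q\Lambda)$, with $H=2^{2(p+1)d}$. We get $\Lambda=0$ or
$|\Lambda|>2^{-3B}$, so there is no hard point.

If $q\ge d$, the numbers $ur+s$ with $0\le r,s<d$ are distinct. Take
$P\in\Z[X,Y]$ from the last part of Theorem~\ref{aux}. Then \eqref{vdm} does not
vanish at $U=u$. So $\Omega(u,X)$ is nonzero, and has fewer than $d$ roots of
multiplicity at least $d$. The same is true of $\tO(u,Y)$. We list the pairs of
such roots that lie in $\cS^2$.
\end{proof}

\subsection{Reduction to a curve}\label{s-curve}

It remains to find the few values of $u$ that can occur. Let $P$ be the
polynomial valid for the whole box, and compute the squarefree decomposition
\[
\Omega=\Omega_0(U)\prod_jR_j(U,X)^j
\]
over $\Z$. The $R_j$ are squarefree, pairwise coprime, and primitive as
polynomials in $X$ over $\Z[U]$. Put
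\[
R=\prod_jR_j,\qquad Q=\prod_{j\ge d}R_j,
\]
and obtain $\tQ(U,Y)$ from $\tO$ in the same way.

Call $u$ \emph{special} if it is a root of the nonzero polynomial
$\Omega_0\operatorname{Res}_X(R,\partial_XR)$, or of its analogue for $\tO$. The
resultant is read as $1$ if $R$ is constant. There are $B^{O(1)}$ special
values, and those in $\cU$ are found in time $B^{O(1)}$.

If $u$ is not special, then $\Omega_0(u)\ne0$ and $R(u,X)$ is nonzero with
simple roots. A root of $\Omega(u,X)$ of multiplicity at least $d$ is then a
simple root of $Q(u,X)$. By Theorem~\ref{wronsk}, every hard point with
non-special $u$ lies on
\[
\Gamma=\{(u,a,b)\in\mathbb R^3:\ a,b>0,\ Q(u,a)=\tQ(u,b)=0,\
Q_X(u,a)\tQ_Y(u,b)\ne0\},
\]
where the subscripts denote partial derivatives.

The high multiplicity is what keeps these equations small. Since $Q^d$ divides
$\Omega$, we have
\begin{equation}\label{Qsize}
\deg_XQ<d,\qquad\deg_UQ\le B/\lambda+d,\qquad\|Q\|\le2^{6B},
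\end{equation}
and likewise for $\tQ$. For the last bound, recall from~\cite{Mah} that
Mahler's measure $\mathcal M$ is multiplicative, and that
$1\le\mathcal M(F)\le\|F\|\le2^{\deg_UF+\deg_XF}\mathcal M(F)$ for nonzero
$F\in\Z[U,X]$. Hence $\mathcal M(Q)\le\|\Omega\|^{1/d}\le2^{4B}$, and the two
degrees of $Q$ sum to at most $2B$.

\subsection{Searching along the curve}\label{s-arcs}

On $\Gamma$, the coordinates $a$ and $b$ are locally analytic functions of $u$.
Put $g(u)=\Lambda(u,a(u),b(u))$. Two differentiations remove the logarithms:
\begin{equation}\label{deriv}
g'=\frac{a'}a-u\frac{b'}b-\ln(2^eb),\qquad
g''=\frac{a''}a-\frac{a'^2}{a^2}-2\frac{b'}b-u\frac{b''}b+u\frac{b'^2}{b^2}.
\end{equation}
Here $a'=-Q_U/Q_X$ and
$a''=-(Q_{UU}Q_X^2-2Q_{UX}Q_UQ_X+Q_{XX}Q_U^2)/Q_X^3$, with similar formulas
for~$b$. Thus
\[
g''=(G/H)(u,a,b),\qquad H=X^2Y^2Q_X^3\tQ_Y^3,\qquad G\in\Z[U,X,Y].
\]
Each term of $G$ is a small integer times the product of three derivatives of
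$Q$, three derivatives of $\tQ$, and a monomial dividing $UX^2Y^2$. By
\eqref{Qsize}, $G$ has degree at most $6(B/\lambda+d)+1$ in $U$, and less than
$3d$ in each of $X$ and $Y$.

At a hard point, the value of $G$ therefore has denominator at most
$2^{6B+24B+4p+6B}\le2^{37B}$, while $|H|\le16(d\,2^d2^{6B})^6\le2^{42B}$. With
$\eta=2^{-80B}$, we conclude that
\begin{equation}\label{gap}
g''(u)=0\quad\text{or}\quad|g''(u)|>\eta
\qquad\text{at every hard point on }\Gamma .
\end{equation}

\begin{theorem}\label{search}
A box has at most $B^{O(1)}$ hard points. In time $\tau$, algorithm Search
returns $B^{O(1)}$ triples in $\cU\times\cS^2$ that include all of them.
\end{theorem}

\begin{proof}
By Theorem~\ref{fixed}, it suffices to list $B^{O(1)}$ possible values of $u$.
We start with the special values. Apply Theorem~\ref{collins} to
\[
X,\quad Y,\quad Q,\quad\tQ,\quad Q_X,\quad\tQ_Y,\quad G,\quad\eta^{-1}G\pm H,
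\]
with $U$ as the first coordinate. The set $\Gamma$ is a union of cells and has
finite fibres over the $U$-axis. Each of its cells is thus a point, or an arc
$u\mapsto(u,a(u),b(u))$ over an open interval. We list the $u$-coordinates of
the points, when they belong to $\cU$.

Fix an arc, and call the elements of $\cU$ in its interval \emph{nodes}. The
numbers $a(u)$ and $b(u)$ have fixed positions among the real roots of $Q(u,X)$
and $\tQ(u,Y)$. A fixed procedure can therefore evaluate $g$ at a node, in time
$B^{O(1)}$, with error at most $\delta$. Let $\hat g(u)$ be its rational output.
A hard point on the arc has $|\hat g(u)|\le2\delta$, and any node with
$|\hat g(u)|\le2\delta$ has $|g(u)|\le3\delta$.

Distinct nodes are at least $2^{-2\lambda}\ge2^{-8p}$ apart. Changing the values
at the nodes by at most $3\delta$ thus changes a first or second divided
difference by at most
\begin{equation}\label{dd}
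6\cdot2^{16p}\delta<\eta/2 .
\end{equation}
The signs of $g''$ and $g''\pm\eta$ are constant on the arc, which leaves three
cases.

\emph{Case 1: $0<|g''|\le\eta$.} By \eqref{gap}, the arc has no hard point.

\emph{Case 2: $|g''|>\eta$.} Say $g''>\eta$; the other sign is symmetric. Every
second divided difference of $g$ exceeds $\eta/2$. By \eqref{dd}, at most two
nodes have $|g|\le3\delta$, and the second divided differences of $\hat g$ are
positive. So $\hat g$ first decreases and then increases along the nodes,
either part possibly being empty. Bisection on the sign of consecutive
differences finds the turning point. Bisection on each side then finds the
nodes with $|\hat g|\le2\delta$, which we list. There are $2^{O(p)}$ nodes, so
$O(p)$ evaluations suffice.

\emph{Case 3: $g''=0$ identically.} Then $g'$ is constant, and \eqref{deriv}
shows that both $b$ and $\ln b$ are algebraic functions of $u$. The exponential
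function is not algebraic, so $b$ is constant. Hence $a'/a$ is constant, $\ln a$
is affine in $u$, and $a$ is constant for the same reason. We discard the arc
unless $a,b\in\cS$. If $2^eb=1$, then $g$ is zero or has absolute value at least
$2^{-p-1}$, and there is no hard point. Otherwise $g$ is affine with
$|g'|\ge2^{-p-1}>\eta$. By \eqref{dd}, $\hat g$ is monotone and at most one node
has $|\hat g|\le2\delta$. Bisection finds it.
\end{proof}

\section{Correct rounding}

\subsection{Integer exponents}

Fix integers $k$ and $\ell$ between $1$ and $p$, and put
\[
m=\lceil p/k\rceil,\qquad d=2^{14}k,\qquad W_k=100\cdot2^{14}kp .
\]
Let $(x,n)$ be $W_k$-hard, with $y$ as in \eqref{hard}. Write $x=2^fa$ and
$y=2^eb$ with $a,b\in\cS$, and set $u=1/n$. Take $\lambda=\mu$ to be the larger
of $\ell$ and the bit length of $|n|$. Condition \eqref{param} holds, by
\eqref{nbound} and because $2^{16}p\le2^p$. Dividing \eqref{hard} by $|n|$ gives
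$0<|\Lambda(u,a,b)|\le\delta$, and hence $|ue-f|\le5/2$.

Round $u$ towards zero to a multiple $u_0$ of $2^{-\lambda}/M$, and round
$\ln b$ to a nearest multiple $t_0$ of $2^{-m}$. Then $(u,a,b)$ is a hard point
of the box given by $e,f,u_0,t_0$ and
\[
\cU=\{1/n':\ n'\in\Z,\ 0<|n'|<2^\lambda,\ |1/n'-u_0|\le2^{-\lambda}/M\}.
\]

Let us count these boxes. If $\lambda>\ell$, then $|u|\le2^{1-\lambda}$, so
$u_0$ takes at most $4M+1$ values, however large $\lambda$ is. If
$\lambda=\ell$, it takes at most $2^{\ell+1}M+1$ values. There are at most $2p$
choices for $\lambda$, $2M+1$ for $e$, $2^m+1$ for $t_0$, and then $7$ for $f$.
So an explicit family of $2^{p/k+\ell}p^{O(1)}$ boxes covers all $W_k$-hard
pairs. With $\ell=1$, Theorem~\ref{search} gives our count.

\begin{theorem}\label{count}
For $p\ge24$, $2\le M\le p^4$ and $1\le k\le p$, at most $2^{p/k}p^{O(1)}$
admissible pairs $(x,n)$ are $W_k$-hard.
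\end{theorem}

To compute the table, we use the same covering with $\ell=\lceil\sqrt p\rceil$
and with $k'=\min\{k,\ell\}$ in place of $k$. Every $W_k$-hard pair is
$W_{k'}$-hard, so none is missed. There are $2^{p/k+O(\sqrt p)}$ boxes, and each
has $\rho\le2^{28}\ell$. Running Search on all of them takes time
$2^{p/k+O(\sqrt p\log^2p)}$.

Each returned triple gives a candidate $(x,n,y)=(2^fa,1/u,2^eb)$. By
\eqref{sep}, time $p^{O(1)}$ suffices to test whether $(x,n)$ is admissible and
to find the sign of $x^n-y$. We discard the candidate if it is not admissible
or if $x^n=y$. Otherwise we evaluate $|n\ln x-\ln y|$ to within
$\frac18 2^{-W_k}$, and put $(x,n)$ in $\cT$ if the result is at most
$\frac34 2^{-W_k}$. The breakpoint $y$ and the sign determine $\circ(x^n)$ in
every rounding mode.

Every pair in $\cT$ is $W_k$-hard, so Theorem~\ref{count} bounds the size of the
table. Every $(W_k+1)$-hard pair is in $\cT$. Since
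$2^{21}kp\ge W_k+2p+2$, Theorem~\ref{error} applies to all other admissible
pairs. This proves the main result.

\begin{theorem}\label{main}
Let $p\ge24$, $2\le M\le p^4$ and $1\le k\le p$ be integers. A table $\cT$ with
at most $2^{p/k}p^{O(1)}$ entries can be computed deterministically in time
\[
2^{\,p/k+O(\sqrt p\,\log^2p)},
\]
such that TablePower, run with $w=2^{21}kp$, returns the correctly rounded value
of $x^n$ for every admissible pair $(x,n)$, in rounding to nearest and in the
three directed modes. An evaluation uses one table lookup, at most
$2\lfloor\log_2|n|\rfloor+1$ multiplications and at most one division.
\end{theorem}

\noindent Three remarks indicate its scope.
\begin{itemize}
\item For fixed $\varepsilon>0$ and large $p$, take
$k=\lceil2/\varepsilon\rceil$. The precision is then linear in $p$, and both the
table size and the time to build it are at most $2^{\varepsilon p}$. More than
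$2^p$ exponents occur in admissible pairs (take $x=1-2^{-p}$). For all but
$2^{\varepsilon p}$ of them, repeated squaring alone is correct for every
admissible~$x$.

\item With $k=\lceil p/\log_2p\rceil$, the precision is $O(p^2/\log p)$ and the
table has polynomial size. Our bound on the time to build it,
$2^{O(\sqrt p\log^2p)}$, is not polynomial.

\item We have not optimized the constants, and the bound on the table size is
of no practical use at $p=53$. In double precision, a direct application of
Laurent's theorem shows that $w=2^{30}$ works for all admissible pairs with an
empty table. Indeed, for $|n|<1075$ we can use \eqref{liou} with
$H=2^{60000}$. For $|n|\ge1075$ we have $1/2\le x\le2$, so $h_1=53$ and
$h_2=1128$ are allowed in \eqref{sep}. By \eqref{nbound}, its right-hand side is
at most $12.5\cdot53\cdot1128\cdot37.12^2<1.03\cdot10^9$, and
Theorem~\ref{error} applies.
\end{itemize}

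\subsection{Floating-point exponents}

The same search applies to the two-variable function $x^z$. The implementation
of~\cite{HJZ}, for instance, is correctly rounded only subject to knowledge of
the hard cases of that function.

\begin{theorem}
Fix an integer $k\ge1$, let $p$ be large enough in terms of $k$, and let
$2\le M\le p^4$. Consider the pairs $(x,z)$ of precision-$p$ numbers with
$x\ne1$, $|z|\ge2^{-2p-2}$ and $x,x^z\in[2^{-M},2^M]$. In time
$2^{2p/k}p^{O(1)}$ one can compute a list that includes all such pairs for which
some breakpoint $y$ satisfies
\[
0<|z\ln x-\ln y|\le2^{-2^{23}k^2p}.
\]
\end{theorem}

\begin{proof}
Take $\lambda=4p$, $\mu=m=\lceil p/k\rceil$ and $d=2^{16}k^2$. For large $p$,
\eqref{param} holds and $\rho=2$. Also $100B\le2^{23}k^2p$. If $|z|\ge1$, use
$u=1/z$, whose denominator is below $2^{2p}$ by the argument for
\eqref{nbound}. If $|z|<1$, exchange the roles of $x$ and $y$ and use $u=z$,
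whose denominator is at most $2^{3p+1}$. In each case, let $\cU$ consist of the
values of $u$ of that kind within $2^{-\mu}/M$ of $u_0$. There are
$2^{p/k}p^{O(1)}$ choices for each of $u_0$ and $t_0$, and $p^{O(1)}$ for
$(e,f)$. Theorem~\ref{search} handles each box in time $p^{O(1)}$.
\end{proof}

Smaller nonzero $z$ need no search, since $x^z$ then lies strictly between $1$
and an adjacent breakpoint.

\section*{Conclusion}

In binary formats with $p\ge24$ and exponents bounded by $p^4$, correct rounding
of $x^n$ can be certified for all exponents by a single precomputation, whenever
the result is in range. Repeated squaring with $O(kp)$ bits fails on at most
$2^{p/k}p^{O(1)}$ inputs in total, and a table covering them can be built
without any heuristic.

We have not shown that the table is empty at these precisions. Nor have we
obtained constants small enough to compete, in double precision, with exhaustive
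searches for individual exponents.

\end{document}
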